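# The Price of "Don't Know" in Clustering under Approximation Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Gupta showed that a $(1+\alpha,\epsilon)$-approximation-stable instance of $k$-median or $k$-means can be clustered with error $O(\epsilon/\alpha)$. When the target clusters are large, the error falls to $\epsilon$ if the algorithm may answer "don't know" on an $O(\epsilon/\alpha)$ fraction of the points. We determine, up to constant factors, what this answer is worth when the clusters need not be large. We work in finite metric spaces and assume $\mathrm{NP}\ne\mathrm{RP}$.

Fix $0<\epsilon\le\alpha\le1$ and $q\in[\epsilon/\alpha,1]$. Among randomized polynomial-time algorithms that label an expected $q$ fraction of the points, the best error rate on the labeled points is $\Theta(\epsilon+q\epsilon/\alpha)$, for both objectives. Thus abstaining on 99% of the data gains only a constant factor. The lower bound holds even if the target cluster sizes are within any fixed factor $r>2$ of one another.

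For $r<2$ the picture changes and the two objectives separate. Suppose we abstain on an $a$ fraction of the points, where $a$ lies between a large constant times $\epsilon/\alpha$ and $1/4$. Then the best error rate is $\Theta(\epsilon)$ for $k$-median and $\Theta(\epsilon+\epsilon^2/(\alpha^2a))$ for $k$-means.

**Key Words and Phrases:** Clustering, Approximation Stability, Abstention, $k$-Median, $k$-Means, Lower Bounds.

## 1. INTRODUCTION

**Overview.** A user who clusters proteins or images will often accept a partial answer in return for a more reliable one. Points marked "don't know" can be set aside or inspected by hand, whereas mistakes are hard to find. So besides asking how many mistakes an efficient algorithm must make, it is natural to ask whether it can tell where they are.

Approximation stability [Balcan et al. 2013] gives this question a precise form. An instance is $(1+\alpha,\epsilon)$-approximation-stable if every clustering with cost within a factor $1+\alpha$ of optimal misclassifies less than an $\epsilon$ fraction of the points, relative to an unknown target. Write
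$$\eta=\epsilon/\alpha .$$
For $\alpha\le 1$, Balcan et al. achieve error $O(\eta)$ for $k$-median and $k$-means. If all target clusters have size $\Omega(\eta n)$, they remove the factor $1/\alpha$. For $k$-median they do so outright. For $k$-means they do so by abstaining on $O(\eta n)$ points (their Theorem 4.4). They also ask whether the factor $1/\alpha$ is needed in general.

One might expect abstention to work for all cluster sizes. In a stable instance, all but $O(\eta n)$ points lie in tight, well-separated groups, and it seems safe to report these groups and decline to label the rest. We show that this fails, and that so does every other efficient strategy.

**Problem setup and results.** An algorithm has *coverage* $q$ if it labels at least $qn$ points in expectation. Its *error rate* is its expected number of mistakes divided by the expected number of points it labels. A target is *$r$-balanced* if its cluster sizes are within a factor $r$ of one another. The table gives the optimal error rates of randomized polynomial-time algorithms in finite metric spaces, for $\epsilon\le\alpha\le1$ and assuming $\mathrm{NP}\neq\mathrm{RP}$. The hidden constants, and the constant $K$, depend only on $r$.

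| Setting | Coverage | $k$-median | $k$-means |
|---|---|---|---|
| Fixed $\alpha,\epsilon$; any sizes, or $r$-balanced with $r>2$ | $q\in[\eta,1]$ | $\Theta(\epsilon+q\eta)$ | $\Theta(\epsilon+q\eta)$ |
| Fixed $\eta$; any sizes; time also polynomial in $1/\alpha$ | any fixed $q>0$ | $\Theta(\eta)$ | $\Theta(\eta)$ |
| Fixed $\alpha,\epsilon$; $r$-balanced with $r<2$ | $1-a$, for $a\in[K\eta,\frac14]$ | $\Theta(\epsilon)$ | $\Theta(\epsilon+\eta^2/a)$ |

The first row is our main result. With large clusters, error rate $O(\epsilon)$ is possible at coverage $1-O(\eta)$. With general sizes and $\epsilon\le\alpha^2$, it is possible only at coverage $O(\alpha)$, however small $\epsilon$ is. The endpoint $q=1$ shows that the error bound of Balcan et al. is optimal.

The algorithm behind the first row has running time exponential in a power of $1/\alpha$. The second row shows that a superpolynomial dependence is necessary: without it, lowering the coverage does not improve the order of the error rate. The third row shows that there is a threshold at size ratio 2. It also separates the objectives. For small $\epsilon$, error $O(\epsilon)$ costs an $O(\epsilon/\alpha)$ fraction of "don't know" answers for $k$-median, but a $\Theta(\epsilon/\alpha^2)$ fraction for $k$-means.

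### 1.1 Related Work

**Work on stable instances.** For fixed $\alpha$, Awasthi et al. [2010] obtain error $\epsilon$ for $k$-median and Euclidean $k$-means when all target clusters have more than $\epsilon n$ points. They use an approximation scheme for instances in which giving up one center is expensive. Cohen-Addad and Schwiegelshohn [2017] show that local search is such a scheme. We use a version of the scheme as a subroutine. Our algorithms also use the margin lemma and the greedy neighborhood step of Balcan et al. [2013]. Balcan and White [2017] give another kind of partial guarantee: their output contains every optimal cluster that is locally resilient to perturbations.

**Work on lower bounds.** Balcan et al. [2013] show that approximating the *cost* remains hard on stable instances, and that recovery is hard when $\alpha=0$. Balcan et al. [2016] prove hardness for $k$-center under approximation stability with factor below 2. The closest hardness result for our objectives is that of Friggstad et al. [2019], who rule out an approximation scheme for $k$-means instances that are stable under small perturbations. They assume a form of the PCP theorem later supplied by Paradise [2020]. These results all concern complete solutions. We know of no earlier lower bound for abstaining algorithms under approximation stability.

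**Work on abstention.** The trade-off between error and coverage is classical in supervised learning [Chow 1970; El-Yaniv and Wiener 2010]. In clustering, Henelius et al. [2016] seek subsets of clusters that come with statistical guarantees. The obstacle we study is computational: with unlimited time one could achieve error $\epsilon$ at full coverage.

**Techniques we borrow.** Our reductions use the encoding of covering problems as metrics [Guha and Khuller 1999] and a simple partition system in the style of Feige [1998]. Combining many formulas in one instance is familiar from kernelization lower bounds [Bodlaender et al. 2009]. The argument that ruling out one candidate at a time suffices to solve SAT comes from work on selective and membership-comparable sets [Selman 1979; Ogihara 1995].

## 2. DEFINITIONS, PRELIMINARIES & STATEMENT OF RESULTS

### 2.1 Objectives and Stability

An instance consists of an explicitly given finite metric space $(X,d)$, a set $S\subseteq X$ of $n$ data points, and an integer $k$ with $2\le k\le n$. As in Balcan et al. [2013], points may coincide and a $k$-clustering may have empty parts. The cost of a $k$-clustering $\mathcal C$ is
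$$\Phi_p(\mathcal C)=\sum_{C\in\mathcal C}\ \min_{c\in X}\sum_{x\in C}d(x,c)^p ,$$
with $p=1$ for $k$-median and $p=2$ for $k$-means. Its minimum is OPT.

For two partitions of a set containing $Y$, let $\mathrm{err}_Y(\mathcal C,\mathcal C')$ be the least number of points that must be deleted from $Y$ to make the partitions coincide on the rest of $Y$. This is the number of disagreements under the best matching of their parts, so it is computable in polynomial time. It satisfies the triangle inequality and is monotone in $Y$.

**DEFINITION 1** [Balcan et al. 2013]. *An instance is $(1+\alpha,\epsilon)$-approximation-stable with respect to a target $k$-clustering $\mathcal C_T$ if every $k$-clustering $\mathcal C$ with $\Phi_p(\mathcal C)\le(1+\alpha)\mathrm{OPT}$ has $\mathrm{err}_S(\mathcal C,\mathcal C_T)<\epsilon n$.*

We say *stable* for short. Throughout, parameters are rational, $0<\epsilon\le\alpha\le1$, $\eta=\epsilon/\alpha$, and $\epsilon n\ge1$.

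### 2.2 Partial Clusterings

A *partial clustering* $\mathcal P$ is a partition of a subset $\mathrm{lab}(\mathcal P)\subseteq S$, called the labeled points. Its number of mistakes is $\mathrm{err}(\mathcal P)=\mathrm{err}_{\mathrm{lab}(\mathcal P)}(\mathcal P,\mathcal C_T)$. Our algorithms output at most $k$ parts, and our lower bounds allow any number.

**DEFINITION 2.** *An algorithm has coverage $q$ and error rate $\rho$ on a class of instances and targets if, for every member of the class,*
$$\mathbb E|\mathrm{lab}(\mathcal P)|\ge qn\qquad\text{and}\qquad \mathbb E\,\mathrm{err}(\mathcal P)\le\rho\cdot\mathbb E|\mathrm{lab}(\mathcal P)| .$$

An *efficient* algorithm is a randomized polynomial-time one. The input does not determine the target exactly, and this alone gives the following bound, proved in Appendix A.

**FACT 2.1.** *For fixed $\alpha$, $\epsilon$ and $q>0$, no algorithm has coverage $q$ and error rate $\epsilon/20$ on stable instances with 1-balanced targets.*

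### 2.3 Intuition and Challenges

The usual way to make a hard instance stable is to pad it with easy points. This fails against abstention, because the algorithm can decline to label the hard part. Nor can we repeat the hard part many times, since stability allows only $O(\eta n)$ points to lie far from their centers. We need decoys that cost nothing in the optimum, yet look like the place where the mistakes are.

Our instances consist mostly of equal blocks of coincident points. There are slightly too few centers for all the blocks, so a $\Theta(\eta)$ fraction of the blocks must share centers in pairs. A small gadget decides which pairs, according to which of many formulas is satisfiable. An algorithm that labels a $q$ fraction of the blocks labels both members of about a $q^2$ fraction of the possible pairs. This leads to $\Omega(q^2\eta n)$ mistakes.

Could a construction with larger groups of blocks force more mistakes? For fixed $\alpha$ it cannot. A spare center can be used to cut a cluster in half at no cost, so a stable instance with larger clusters must make each center more valuable. This in turn limits how many well-separated pieces can be left without a center of their own. Section 5 turns this observation into an algorithm.

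### 2.4 Main results and organization

Section 3 develops the tools shared by the lower bounds. Sections 4 and 5 treat general cluster sizes, and Section 6 treats nearly equal sizes. The theorems below carry the numbers under which they are proved. They apply to both objectives unless stated otherwise.

**THEOREM 4.2 (Lower Bound).** *For every $r>2$ there is $c>0$ such that the following holds for all fixed $\alpha$, $\epsilon$ and $q\in[\eta,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm has coverage $q$ and error rate $c(\epsilon+q\eta)$ on stable instances with $r$-balanced targets.*

**THEOREM 4.3 (Lower Bound, Small $\alpha$).** *There is an absolute constant $c>0$ such that the following holds for all fixed $\eta,q\in(0,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in the input size and $1/\alpha$ has, for every given $\alpha$, coverage $q$ and error rate $c\eta$ on $(1+\alpha,\eta\alpha)$-approximation-stable instances.*

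**THEOREM 5.5 (Matching Algorithm).** *For fixed $\alpha$ and any $q\in[\eta,1]$, an efficient algorithm has coverage $q$ and error rate $O(\epsilon+q\eta)$ on stable instances. The hidden constant is absolute.*

**THEOREM 6.1 (Nearly Equal Sizes).** *For every $r\in[1,2)$ there is $K$ such that, for $a\in[K\eta,1/4]$, a deterministic polynomial-time algorithm has coverage $1-a$ on stable instances with $r$-balanced targets, with error rate $O_r(\epsilon)$ for $k$-median and $O_r(\epsilon+\eta^2/a)$ for $k$-means.*

**THEOREM 6.3 ($k$-Means Lower Bound).** *For every $r>1$ there is $c>0$ such that the following holds for all fixed $\alpha$, $\epsilon$ and $a\in[\eta,1/4]$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm has coverage $1-a$ and error rate $c(\epsilon+\eta^2/a)$ on stable $k$-means instances with $r$-balanced targets.*

## 3. HIDING ONE FORMULA AMONG MANY

### 3.1 From Partial Clusterings to Satisfiability

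We use the PCP theorem in the following form [Feige 1998]. There is a polynomial-time reduction from SAT to formulas with three literals per clause and five occurrences per variable that preserves satisfiability. If the input is unsatisfiable, every assignment falsifies a constant fraction of the output clauses.

An *$s$-formula* is a CNF formula with $s$ variables and $2s$ clauses in which each variable occurs in at most 7 clauses. An output of the reduction with at most $s$ variables can be made into an $s$-formula. Take as many disjoint copies as fit, and then add unused variables and at most two tautological clauses per variable. There is an absolute rational constant $\gamma\in(0,1]$ such that, for unsatisfiable inputs, every assignment falsifies at least $\gamma s$ clauses of the result.

Call a family of $s$-formulas $\psi_1,\dots,\psi_M$ *admissible* if one formula $\psi_{i^*}$ is satisfiable, and in each of the others every assignment falsifies at least $\gamma s$ clauses. Below, $M=M(s)\ge2$ is polynomially bounded and computable in time polynomial in $s$.

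**LEMMA 3.1.** *Suppose that, for all large $s$, an efficient procedure given an admissible family outputs an index other than $i^*$ with probability at least $1-2^{-s}$. Then $\mathrm{NP}=\mathrm{RP}$.*

PROOF. See Appendix A. □

Each of our reductions maps a family, in polynomial time, to a clustering instance, a set $S_0\subseteq S$, and partitions $\mathcal T_1,\dots,\mathcal T_M$ of $S_0$. If the family is admissible, the instance has a target whose restriction to $S_0$ is $\mathcal T_{i^*}$. For $Y\subseteq S_0$ define
$$\Delta(Y)=\frac1{M^2}\sum_{i,i'}\mathrm{err}_Y(\mathcal T_i,\mathcal T_{i'}).$$

**LEMMA 3.2.** *Fix such a reduction and an efficient algorithm with output $\mathcal P$, and let $Y=\mathrm{lab}(\mathcal P)\cap S_0$. Suppose that for all large $s$ and all admissible families,*
$$\mathbb E\Delta(Y)\ge1\qquad\text{and}\qquad\mathbb E\,\mathrm{err}(\mathcal P)\le\tfrac14\,\mathbb E\Delta(Y).$$
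*Then $\mathrm{NP}=\mathrm{RP}$.*

PROOF. Let $e_i=\mathrm{err}_Y(\mathcal P,\mathcal T_i)$. By monotonicity, $e_{i^*}\le\mathrm{err}(\mathcal P)$. By the triangle inequality, the average of the $e_i$ is at least $\Delta(Y)/2$. Hence $\max_i\mathbb Ee_i\ge\mathbb Ee_{i^*}+1/4$.

Each $e_i$ is computable and lies in $[0,n]$. So polynomially many independent runs estimate all the $\mathbb Ee_i$ to within $1/10$, with probability at least $1-2^{-s}$. The index with the largest estimate is then not $i^*$, and Lemma 3.1 applies. □

### 3.2 The Selection Gadget

The gadget is a weighted covering problem with a rational parameter $J$, where $0<J\le\gamma s/100$. Put $\delta=100J/(\gamma s)\le1$. Identify the indices $1,\dots,M$ with distinct nonzero vectors in $\mathbb F_2^\mu$, where $\mu=\lceil\log_2(M+1)\rceil$.

There is a *hub* $(v,i,\chi)$ for each *class* $v\in[s]$, *index* $i\in[M]$ and bit $\chi$. The hubs cover three kinds of *items*.

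- For each $v$ there is a *class item* of weight 1. All hubs of class $v$ cover it.
- For each ordered pair $v\ne v'$ and each $\xi\in\mathbb F_2^\mu$ there is a *consistency item* $(v,v',\xi)$ of weight $1/((s-1)2^\mu)$. It is covered by the hubs $(v,i,\chi)$ with $\langle i,\xi\rangle=0$ and by the hubs $(v',i,\chi)$ with $\langle i,\xi\rangle=1$.
- For each $j\in[2s]$ there is a *clause item* of weight $\delta$. Hub $(v,i,\chi)$ covers it if setting variable $v$ to $\chi$ satisfies clause $j$ of $\psi_i$.

The total weight is $\omega=2s+2s\delta\le4s$. Each item has weight at most 1, and each hub covers weight at most 9. For a set $F$ of hubs, let $\mathrm{unc}(F)$ be the weight it leaves uncovered.

For an admissible family, fix a satisfying assignment $\chi^*$ of $\psi_{i^*}$. The $s$ *planted hubs* $(v,i^*,\chi_v^*)$ cover all items, and they cover each class or consistency item exactly once. Call a hub of $F$ *correct* if it has index $i^*$ and is the only hub of its class in $F$. Its bit may be arbitrary.

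**LEMMA 3.3 (SELECTION LEMMA).** *Suppose the family is admissible, $|F|\le s+J$, and $\mathrm{unc}(F)\le J$. Then at most $J$ classes have no hub in $F$, and at most $12J$ hubs of $F$ are incorrect.*

PROOF. The first claim follows from the class items. Since $|F|\le s+J$, at most $2J$ classes have several hubs in $F$, and they hold at most $4J$ hubs in total. So at least $s-3J\ge s/2$ classes are *single*, meaning that they have exactly one hub in $F$.

Let $i$ be the most frequent index among the single classes, and suppose $g$ single classes have other indices. Every single class then differs in index from at least $g$ others, which gives at least $sg/2$ ordered pairs $(v,v')$ with different indices. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so each such pair leaves a quarter of the items $(v,v',\xi)$ uncovered. Thus $g/8\le J$. Apart from the hubs of the single classes with index $i$, the set $F$ therefore has at most $12J$ hubs.

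These exceptional hubs cover at most $84J$ clause items, and at most $J/\delta$ clause items are uncovered. So the bits of the single classes with index $i$, extended arbitrarily, falsify at most $84J+J/\delta\le0.85\gamma s$ clauses of $\psi_i$. Hence $i=i^*$. □

The lemma determines the index but says nothing about the assignment. This will suffice because the clause items have total weight only $O(J)$, so we can afford to regard all of them as misclassified.

## 4. LOWER BOUNDS FOR GENERAL CLUSTER SIZES

### 4.1 The Construction

The parameters are integers $t\ge2$ and $N$, a rational $\theta\in(0,1/4]$, and sets $Z(v,i)\subseteq[N]$ of size $t$. For each fixed $i$, the sets $Z(1,i),\dots,Z(s,i)$ must be disjoint. We use the gadget with
$$J=\alpha(t+1)s/\theta,\qquad\text{and put}\qquad\kappa=400/(\gamma\theta).$$

The metric space is made of *sites*, each of which is a set of coincident points.

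- There are $N$ *blocks*, each with $m$ data points.
- Each item is a site. Its number of data points is $\theta m$ times its weight.
- Each hub is a point of $X\setminus S$.

Here $m$ is a polynomially bounded integer that makes all these counts integral. Hub $(v,i,\chi)$ is at distance 1 from the items it covers and from the blocks in $Z(v,i)$. All other pairs of distinct sites are at distance 2. Finally, $k=N-(t-1)s$. Note that at most $sm$ data points lie in items.

For an admissible family, the target has one cluster for each planted hub $(v,i^*,\chi_v^*)$. This cluster consists of the blocks in $Z(v,i^*)$ and the items the hub covers. A clause item covered several times goes to any one of its planted hubs. Each of the other $N-ts$ blocks is a cluster by itself. The cluster sizes lie between $m$ and $(t+9\theta)m$. For either objective, the target costs at most
$$W=tsm+\theta m\omega\le(t+1)sm .$$

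Let $S_0$ be the set of points in blocks. Let $\mathcal T_i$ be the partition of $S_0$ that merges each $Z(v,i)$ and leaves the other blocks separate.

**LEMMA 4.1.** *Suppose the family is admissible, $J\le\gamma s/100$, and $N\ge\kappa ts/\eta$. Suppose also that $t=2$ or $J<1/13$. Then, for both objectives, the target is optimal and the instance is $(1+\alpha,\epsilon)$-approximation-stable.*

PROOF. Consider any $k$-clustering, with a center for each part. For each hub or block that contains a center, designate one part centered there. Call the remaining parts *spare*, and let $o$ be their number. Let $F$ be the set of hubs used as centers, let $u=|F|$, and let $Z'$ be the set of blocks without a center. Counting parts gives
$$|Z'|=(t-1)s+u+o .$$

*Bounding the cost.* Each block of $Z'$ costs at least $m$, and all but $tu$ of them cost at least $2m$. So the blocks cost at least
$$m\max\{|Z'|,\ 2|Z'|-tu\}=m\big(ts+\max\{u-s+o,\ (t-2)(s-u)+2o\}\big),$$
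which is at least $m(ts+o+(u-s)_+)$. At most $o$ items contain centers, so the items cost at least $\theta m(\omega+\mathrm{unc}(F)-2o)$. The total is at least
$$W+mo/2+m(u-s)_++\theta m\cdot\mathrm{unc}(F).$$
Thus $\mathrm{OPT}=W$.

Now suppose the cost is at most $(1+\alpha)W\le W+\theta mJ$. Then $o\le J$, $u\le s+J$ and $\mathrm{unc}(F)\le J$. By Lemma 3.3, $u\ge s-J$ and at most $12J$ hubs are incorrect.

Let $Q$ be the set of points at distance 2 from their centers. Every point in a site without a center pays at least 1, and every point of $Q$ pays at least 2. The cost is therefore at least
$$m|Z'|+\theta m(\omega-o)+|Q|\ \ge\ W-mJ+|Q| ,$$
which gives $|Q|\le2mJ$.

*Bounding the mistakes.* Call a part *odd* if it is spare or is centered at an incorrect hub. There are at most $13J$ odd parts, and hence none if $J<1/13$. Every part has at most $(t+3)m$ points outside $Q$. So under either hypothesis, the union $E$ of $Q$ and the odd parts has at most $67mJ$ points.

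Let $Z^*=\bigcup_vZ(v,i^*)$. A block of $Z'\setminus Z^*$ is at distance 2 from every correct hub, so it lies inside $E$. Thus $|Z'\setminus Z^*|\le67J$. Since $|Z'|\ge|Z^*|-J$, we get $|Z^*\setminus Z'|\le68J$.

Delete $E$, the blocks of $Z^*\setminus Z'$, and the $2s\delta\theta m\le50mJ/\gamma$ points in clause items. What is left of a part centered at a correct hub of class $v$ lies in the target cluster of class $v$. What is left of a part centered at a block outside $Z^*$ lies in that block. Nothing else is left, so the clustering now coincides with the target. The number of deleted points is at most
$$200mJ/\gamma\le\tfrac34\kappa\alpha tsm\le\tfrac34\epsilon Nm<\epsilon n.\qquad\square$$

### 4.2 The Lower Bound for Fixed $\alpha$

**THEOREM 4.2 (LOWER BOUND).** *For every $r>2$ there is $c>0$ such that the following holds for all fixed $\alpha$, $\epsilon$ and $q\in[\eta,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm has coverage $q$ and error rate $c(\epsilon+q\eta)$ on stable instances with $r$-balanced targets.*

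PROOF. Choose $\theta\le\min\{1/4,(r-2)/9\}$. If $\alpha>\gamma\theta/300$, then $q\eta=O_r(\epsilon)$ and Fact 2.1 suffices. Otherwise we show that the error rate must exceed $q\eta/(64\kappa)$. Together with Fact 2.1, this proves the theorem.

Take $t=2$, and let $N$ be a prime in $[2\kappa s/\eta,\,4\kappa s/\eta]$. Use $M=N(N-1)$ indices, one for each invertible affine map $f_i$ of $\mathbb F_N$, and set
$$Z(v,i)=\{f_i(2v),\,f_i(2v+1)\}.$$
Lemma 4.1 applies, and the target is $r$-balanced. For each $v$ and uniformly random $i$, the set $Z(v,i)$ is a uniformly random pair of blocks.

Suppose $Y\subseteq S_0$ has $y_z$ points in block $z$. A fixed pair $\{z,z'\}$ is merged by a fraction $s/\binom N2\le1/2$ of the partitions $\mathcal T_{i'}$. If $\mathcal T_i$ merges this pair and $\mathcal T_{i'}$ does not, then making them coincide on $Y$ requires deleting at least $\min(y_z,y_{z'})\ge y_zy_{z'}/m$ points of these two blocks. Hence, summing over ordered pairs,
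$$\Delta(Y)\ge\frac s{2N(N-1)m}\sum_{z\ne z'}y_zy_{z'}\ge\frac{s\,|Y|\,(|Y|-m)}{2N^2m}.$$

Now run an algorithm with coverage $q$, and let $\Lambda=\mathbb E|\mathrm{lab}(\mathcal P)|$. Then $\Lambda\ge qNm\ge2\kappa sm$. Only $sm$ points can lie outside $S_0$, so $\mathbb E|Y|\ge0.9\Lambda$ and $\mathbb E|Y|-m\ge0.8\Lambda$. By convexity,
$$\mathbb E\Delta(Y)\ge\frac{s\Lambda^2}{4N^2m}\ge\frac{sq}{4N}\,\Lambda\ge\frac{q\eta}{16\kappa}\,\Lambda .$$
This exceeds 1 for large $s$. By Lemma 3.2, error rate $q\eta/(64\kappa)$ would imply $\mathrm{NP}=\mathrm{RP}$. □

### 4.3 The Lower Bound for Small $\alpha$

If $\alpha$ may shrink with the instance, we can merge more than two blocks at a time. The factor $q$ then disappears.

**THEOREM 4.3 (LOWER BOUND, SMALL $\alpha$).** *There is an absolute constant $c>0$ such that the following holds for all fixed $\eta,q\in(0,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in the input size and $1/\alpha$ has, for every given $\alpha$, coverage $q$ and error rate $c\eta$ on $(1+\alpha,\eta\alpha)$-approximation-stable instances.*

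PROOF. Take $\theta=1/4$, $t=\lceil4/q\rceil$, $M=\lceil\kappa/\eta\rceil$ and $N=Mts$. Let the $Ms$ sets $Z(v,i)$ partition the blocks. Set $\alpha=\theta/(14(t+1)s)$, so that $J=1/14$. Then Lemma 4.1 applies for large $s$, and $1/\alpha$ is linear in $s$.

For $i'\ne i$, the partition $\mathcal T_{i'}$ cuts $Z(v,i)$ into single blocks. To make $\mathcal T_i$ and $\mathcal T_{i'}$ coincide, we must delete all but at most $m$ of the points of $Y$ in $Z(v,i)$. Summing over $v$ and averaging gives
$$\Delta(Y)\ge\frac{|Y|-Nm/t}{2M}.$$
With $\Lambda\ge qNm\ge4\kappa sm$ defined as before, we have $\mathbb E|Y|\ge0.9\Lambda$ and $Nm/t\le\Lambda/4$. So $\mathbb E\Delta(Y)\ge\Lambda/(4M)\ge\eta\Lambda/(8\kappa)$. Lemma 3.2 gives the claim with $c=1/(32\kappa)$. □

## 5. A MATCHING ALGORITHM

### 5.1 Cores and Their Properties

For an absolute constant $\beta$, local search finds in polynomial time a set $L$ of at most $k$ centers with $\mathrm{cost}(L)\le\beta\,\mathrm{OPT}$, for either objective [Arya et al. 2004; Gupta and Tangwongsan 2008]. Each point is assigned to a nearest center. If $\mathrm{cost}(L)=0$, this clustering is optimal and has error below $\epsilon$. We therefore assume $\mathrm{OPT}>0$.

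Fix an optimal clustering $\mathcal C^*$ with nonempty clusters, ordered so that $|C_1|\ge\dots\ge|C_k|$, and with centers $c_1,\dots,c_k$. Let $w(x)$ and $w_2(x)$ be the distances from $x$ to its nearest and second-nearest optimal centers. Let $d_i=\min_{j\ne i}d(c_i,c_j)$. Every data point at distance less than $d_i/2$ from $c_i$ belongs to $C_i$. Put
$$b=\lceil\epsilon n\rceil\le2\epsilon n,\qquad D=\frac{\alpha\,\mathrm{OPT}}{2b}\ge\frac{\mathrm{OPT}}{4\eta n}.$$
In a stable instance, every $(1+\alpha)$-approximation differs from $\mathcal C^*$ on fewer than $2b$ points. Call $x$ *red* if $w_2(x)^p-w(x)^p<D$.

**LEMMA 5.1** [Balcan et al. 2013, Lemmas 3.1(a′) and 4.1(a′), with $b/n$ in place of $\epsilon$]. *A stable instance has fewer than $6b$ red points.*

Both of our algorithms begin by trimming the clusters of $L$ and merging nearby ones.

> **Algorithm 1** Forming cores
>
> **Input:** centers $L$, parameter $a$.
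>
> **Step 1:** Define $\tau$ by $\tau^p=\mathrm{cost}(L)/(an)$. For $f\in L$, let $V_f$ be the set of points assigned to $f$ that lie within distance $\tau$ of it.
>
> **Step 2:** Among the remaining centers, choose $f$ to maximize the size of $\bigcup\{V_g: g\text{ remaining},\ d(f,g)\le4\tau\}$. Output this union as the next *core* and remove these centers $g$. Repeat while some remaining $V_g$ is nonempty.

There are at most $k$ cores. They appear in order of nonincreasing size, and each has diameter at most $10\tau$. Let $K_0=4\cdot10^4\beta$.

Call a point *good* if it is not red and lies within $\tau$ of both its optimal center and its center in $L$. Let $G_i$ be the set of good points of $C_i$. Call $x$ *dirty* if it is red, or if $p=2$ and $w(x)>D/(40\tau)$. The other points are *clean*.

**LEMMA 5.2 (CORE LEMMA).** *If the instance is stable and $a\ge K_0\eta$, then:*

*(i) At most $3an$ points are not good.*

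*(ii) The number of dirty points is $O(\epsilon n)$ for $p=1$ and $O(\epsilon n+\eta^2n/a)$ for $p=2$.*

*(iii) The clean points of any core lie in one optimal cluster.*

*(iv) If $G_i\neq\emptyset$, then $d_i\ge99\tau$, and the first core $A_i$ that meets $G_i$ has $|A_i|\ge|G_i|$. This core lies within $11\tau$ of $c_i$, and hence inside $C_i$.*

PROOF. We have $\mathrm{OPT}/(an)\le\tau^p\le4\beta\eta D/a$, and so $D\ge(100\tau)^p$.

Part (i) follows from Markov's inequality, Lemma 5.1 and $6b\le an$. For (ii), the number of non-red dirty points when $p=2$ is at most
$$1600\cdot\frac{\mathrm{OPT}}D\cdot\frac{\tau^2}D=O(\eta^2n/a).$$

For (iii), suppose clean points $x,y$ of one core lie in different optimal clusters, with $w(y)\le w(x)$. Then $w_2(x)\le w(x)+10\tau$. For $p=1$ this gives $D\le10\tau$. For $p=2$ it gives $D\le20\tau w(x)+100\tau^2\le D/2+D/100$. Both are impossible.

For (iv), a good point $x\in C_i$ gives $d_i\ge w_2(x)-w(x)\ge99\tau$. The centers of $L$ that serve $G_i$ are within $2\tau$ of $c_i$, and so within $4\tau$ of one another. All of them remain when $A_i$ is chosen, so $|A_i|\ge|G_i|$ by the greedy rule. The last claim follows from the bound on the diameter. □

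### 5.2 The Algorithm for General Cluster Sizes

By Lemma 5.2, cores rarely mix clusters. The difficulty is that one cluster may contain several cores. To control this, we measure how valuable the centers are. Let $h$ be the least index, if there is one, with
$$\sum_{i\le h}\lfloor|C_i|/2\rfloor\ge2b .$$

**LEMMA 5.3.** *Suppose the instance is stable. If $h$ does not exist, then fewer than $6b$ points lie in non-singleton optimal clusters. If $h$ exists, then $\sum_{i<h}|C_i|<6b$, and every set of at most $k-h$ centers costs more than $(1+\alpha)\mathrm{OPT}$.*

PROOF. The size bounds follow from $|C|\le3\lfloor|C|/2\rfloor$ for $|C|\ge2$.

Suppose a clustering with at most $k-h$ parts costs at most $(1+\alpha)\mathrm{OPT}$. For each $i\le h$, if some part has more than $\lceil|C_i|/2\rceil$ points of $C_i$, move $\lfloor|C_i|/2\rfloor$ of them to a new part with the same center. The result has at most $k$ parts and costs no more. It differs from $\mathcal C^*$ on at least $\sum_{i\le h}\lfloor|C_i|/2\rfloor\ge2b$ points, a contradiction. □

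The case $h=1$ is handled by the following version of the scheme of Awasthi et al. [2010]. Appendix A gives a proof covering both objectives.

**LEMMA 5.4.** *In time $|X|^{O(1/\alpha^3)}$ times a polynomial, one can find at most $k$ centers whose cost is at most $\beta\,\mathrm{OPT}$. If every set of $k-1$ centers costs more than $(1+\alpha)\mathrm{OPT}$, their cost is also at most $(1+\alpha)\mathrm{OPT}$.*

> **Algorithm 2** Partial clustering with coverage $q\le1/2$
>
> **Step 1:** Compute $L$ by Lemma 5.4. Run Algorithm 1 with $a=1/16$ to get cores $B_1,B_2,\dots$
>
> **Step 2:** Give $B_j$ the score $|B_j|\cdot\min_{j'<j}d(B_j,B_{j'})^p$, where the distance between sets is that of their closest pair. The score of $B_1$ is $\infty$.
>
> **Step 3:** Select cores in order of decreasing score until they contain at least $n/2$ points. Let $n'$ be the number of points they contain.
>
> **Step 4:** Output each selected core independently with probability $\pi=qn/n'$.

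**THEOREM 5.5 (MATCHING ALGORITHM).** *For fixed $\alpha$ and any $q\in[\eta,1]$, an efficient algorithm has coverage $q$ and error rate $O(\epsilon+q\eta)$ on stable instances. The hidden constant is absolute.*

PROOF. For $q>1/2$, use the algorithms of Balcan et al. [2013, Theorems 3.7 and 4.3], which label every point with error $O(\eta)$. If $K_0\eta>1/16$, then $q\eta\ge\eta^2=\Omega(1)$ and there is nothing to prove.

Otherwise run Algorithm 2. It labels $qn$ points in expectation, each with probability at most $\pi\le2q$. We will set aside a fixed set of $O(\epsilon n+\eta^2n)$ *exceptional* points. Since $\eta\le q$, these contribute $O(\epsilon+q\eta)$ to the error rate. The exceptional set always includes the dirty points and the points on which $\mathcal C^*$ and $\mathcal C_T$ disagree. It then suffices to compare the output with $\mathcal C^*$ on the other points.

*Case 1: $h$ does not exist.* Make the points of non-singleton clusters exceptional. By Lemma 5.2(iii), each core has at most one other point, and there are no further mistakes.

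*Case 2: $h=1$.* By Lemmas 5.3 and 5.4, $L$ is a $(1+\alpha)$-approximation. Make exceptional the fewer than $2b$ points on which it disagrees with $\mathcal C^*$. Two other points in the same core lie in the same optimal cluster. Conversely, two other labeled points in the same optimal cluster have the same center in $L$, and so lie in the same core. Again there are no further mistakes.

*Case 3: $h\ge2$.* Let $\lambda=\alpha\,\mathrm{OPT}/(3h)$. We first show that every selected core has score at least $\lambda/32$.

Call $C_i$ *solid* if $|G_i|>|C_i|/2$ and $\sum_{x\in C_i}w(x)^p\le|C_i|\tau^p$. The clusters that fail the first condition contain at most $3an$ good points. Those that fail the second contain at most $an$ points. Sending a solid cluster to the nearest other optimal center raises the cost by at most $3|C_i|d_i^p$. For $p=2$, this uses $(w+d_i)^2-w^2\le w^2+2d_i^2$ and $\tau\le d_i$.

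Call a solid cluster *weak* if $|C_i|d_i^p\le\lambda$. Draw an edge from each weak cluster to the cluster of its nearest other center. This graph has outdegree at most 1, so it is 3-colorable. If there were $3h$ weak clusters, we could remove the centers of $h$ weak clusters of one color, at an extra cost of at most $3h\lambda=\alpha\,\mathrm{OPT}$. That would contradict Lemma 5.3. So there are fewer than $3h\le6(h-1)$ weak clusters, and by the same lemma they contain at most $36b\le an$ points.

It follows that the cores $A_i$ of the solid clusters that are not weak contain at least $(1-8a)n=n/2$ points. Consider such an $A_i$ and an earlier core $B$. The core $B$ misses $G_i$, and $|B|\ge|G_i|>|C_i\setminus G_i|$. So $B$ has a point outside $C_i$, and therefore
$$d(A_i,B)\ge d_i/2-10\tau-11\tau\ge d_i/4 .$$
The score of $A_i$ is thus at least $|C_i|d_i^p/32>\lambda/32$. By Step 3, every selected core has score at least $\lambda/32$.

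Now make exceptional the points of $C_1,\dots,C_{h-1}$, and the points of all cores that are more than half dirty. Assign each selected core that is at least half clean to the optimal cluster containing its clean points. Let $t_i$ be the number of cores assigned to $C_i$.

Suppose $B$ and an earlier core $B'$ are assigned to the same cluster. Then $w(x)+w(y)\ge d(B,B')$ for all clean $x\in B$ and $y\in B'$. So in one of the two cores, every clean point has $w\ge d(B,B')/2$. That core contributes at least
$$\frac{|B|}2\Big(\frac{d(B,B')}2\Big)^p\ge\frac\lambda{256}$$
to OPT. Hence all but one of the cores assigned to each cluster contribute this much, and
$$\sum_i(t_i-1)_+\le256\,\mathrm{OPT}/\lambda=768h/\alpha .$$
On the other hand, Lemma 5.3 gives $|C_i|\le6b/(h-1)\le12b/h$ for $i\ge h$.

Whenever two or more output cores are assigned to the same $C_i$ with $i\ge h$, delete their non-exceptional points. On the non-exceptional points that remain, the output coincides with $\mathcal C^*$. By independence, the expected number of points deleted is at most
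$$\sum_{i\ge h}\pi^2(t_i-1)_+|C_i|\le4q^2\cdot\frac{768h}\alpha\cdot\frac{12b}h=O(q^2\eta n).$$
Dividing by $qn$ completes the proof. □

## 6. CLUSTERS OF NEARLY EQUAL SIZE

### 6.1 An Algorithm for Size Ratio Below 2

When no target cluster is twice as large as another, two large cores cannot fit inside one cluster. It is then enough to output the largest cores.

**THEOREM 6.1 (NEARLY EQUAL SIZES).** *For every $r\in[1,2)$ there is $K$ such that, for $a\in[K\eta,1/4]$, a deterministic polynomial-time algorithm has coverage $1-a$ on stable instances with $r$-balanced targets, with error rate $O_r(\epsilon)$ for $k$-median and $O_r(\epsilon+\eta^2/a)$ for $k$-means.*

PROOF. Put $\theta=(2-r)/4$, $a'=\theta a/5$ and $K=5K_0/\theta$. Run Algorithm 1 on a $\beta$-approximation with parameter $a'$. Output the shortest initial sequence of cores that contains at least $(1-a)n$ points.

Let the target sizes lie in $[\sigma,r\sigma]$, and let $T_i$ be the target cluster matched to $C_i$. By Lemma 5.2(i), $\sum_i|T_i\setminus G_i|\le3a'n+\epsilon n\le4a'n$. If $|G_i|<(1-\theta)\sigma$, then $|T_i\setminus G_i|\ge\theta\sigma\ge\theta|G_i|$. So such sets $G_i$ contain at most $4a'n/\theta$ points in total. By Lemma 5.2(iv), the cores of size at least $(1-\theta)\sigma$ contain at least
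$$n-3a'n-4a'n/\theta\ge(1-a)n$$
points. Hence every output core has size at least $(1-\theta)\sigma=(r/2+\theta)\sigma$.

Let $U$ consist of the dirty points and the points on which $\mathcal C^*$ and $\mathcal C_T$ disagree. For each output core $B$, the set $B\setminus U$ lies in one target cluster. If $|B\setminus U|>r\sigma/2$, match $B$ to that cluster. No cluster is matched twice. Otherwise, $|B\cap U|\ge\theta\sigma\ge\theta|B\setminus U|$. The number of mistakes is therefore at most $(1+1/\theta)|U|$, and Lemma 5.2(ii) gives the claim. □

### 6.2 A Lower Bound for $k$-Means

For $k$-median, Theorem 6.1 is optimal by Fact 2.1. The extra term for $k$-means reflects a real difference between the objectives. Two points at distance 1 can prefer different faraway centers by a large margin, since $(R+1)^2-R^2>2R$. A tight group of points can therefore be spread over many clusters without destroying stability.

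The parameters are a rational $\theta\in(0,1/4]$ and integers $R\ge1/\theta$ and $N'\ge0$. Put
$$g=\lfloor\theta s\rfloor,\qquad M=R^2,\qquad N=Mg,\qquad J=2\alpha Rs/\theta .$$
The items of the gadget are sites as in Section 4.1. The remaining sites form *groups* of three kinds, each with $m$ data points.

- There are $N$ *clouds*. A cloud has $s$ sites, called *cells*, with $m/s$ points each. The clouds are partitioned into sets $Z(1),\dots,Z(M)$ of size $g$.
- For each class $v$ there is a group consisting of the hubs of class $v$ and an *anchor*, which is a site with $m$ points.
- There are $N'$ *blocks*, each a single site with $m$ points.

Distinct sites in one group are at distance 1. Hub $(v,i,\chi)$ is at distance $R$ from the items it covers and from cell $v$ of every cloud in $Z(i)$. All other pairs of distinct sites are at distance $R+1$. This is a metric, because a triangle with two sides of length 1 lies inside a group. We take $k=N+N'+s-g$, which is $g$ less than the number of groups.

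For an admissible family, the target has one cluster for each planted hub. The cluster of class $v$ consists of its anchor, its items as in Section 4.1, and cell $v$ of every cloud in $Z(i^*)$. Each other cloud and each block is a cluster by itself. The sizes lie between $m$ and $(1+10\theta)m$. The $k$-means cost of the target is at most
$$W=(N-g)(m-m/s)+sm+R^2m(g+\theta\omega)\le2R^2sm .$$

**LEMMA 6.2.** *Suppose the family is admissible and $J\le\gamma s/100$. Then the target is optimal for $k$-means, and every $(1+\alpha)$-approximation differs from it on at most $200mJ/\gamma$ points.*

PROOF. Consider any $k$-clustering with centers. In each group that contains a center, designate one part centered there, preferring a part centered at a hub. Call the other $o$ parts spare. Exactly $g+o$ groups have no center. Let $F$ be the set of hubs used as centers, so that $|F|\le s+o$. Let $Q$ be the set of points at distance $R+1$ from their centers. An uncovered item either contains a center or lies inside $Q$, so
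$$\mathrm{unc}(F)\le|Q|/(\theta m)+o.\tag{6.1}$$

*Bounding the cost.* Charge $R^2$ to each point in a group or item that has no center. Charge 1 to each point whose group has a center but whose site does not. Charge 0 to the others. Every point pays at least its charge, and a point of $Q$ pays at least $2R+1$ more. We bound the charges in three parts.

- The charges of $R^2$ total at least $R^2m(g+o+\theta\omega-\theta o)$.
- At least $N-g-o$ clouds have a center. Allowing for $o$ further cells with centers, their charges total at least $(N-g)(m-m/s)-om$.
- At least $s-\mathrm{unc}(F)-o$ classes have a center at a hub and none at the anchor. By (6.1) and $R\ge1/\theta$, their charges total at least $sm-R|Q|-2om$.

Since $R\ge4$, the cost is at least
$$W+(3R^2/4-3)mo+(R+1)|Q|\ \ge\ W+R(mo+|Q|).$$
Thus $\mathrm{OPT}=W$. A $(1+\alpha)$-approximation has $mo+|Q|\le\alpha W/R\le\theta mJ$. By (6.1) it has $\mathrm{unc}(F)\le J$, and Lemma 3.3 applies.

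*Bounding the mistakes.* Call a part odd if it is spare, or is centered at an anchor or an incorrect hub. There are at most $J+J+12J$ odd parts, each with at most $4m$ points outside $Q$. So the union $E$ of $Q$ and the odd parts has at most $57mJ$ points.

A group without a center lies inside $E$, unless it is a cloud of $Z(i^*)$. So at most $57J$ groups outside $Z(i^*)$ lack a center. At least $g=|Z(i^*)|$ groups lack a center in all, so at most $57J$ clouds of $Z(i^*)$ have one. Delete these clouds, the set $E$, and the at most $50mJ/\gamma$ points in clause items.

What is left of a part centered at a correct hub lies in the target cluster of its class. What is left of a part centered in a block, or in a cloud outside $Z(i^*)$, lies in that block or cloud. Nothing else is left, so the clustering now coincides with the target. □

**THEOREM 6.3 ($k$-MEANS LOWER BOUND).** *For every $r>1$ there is $c>0$ such that the following holds for all fixed $\alpha$, $\epsilon$ and $a\in[\eta,1/4]$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm has coverage $1-a$ and error rate $c(\epsilon+\eta^2/a)$ on stable $k$-means instances with $r$-balanced targets.*

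PROOF. Choose $\theta\le\min\{1/4,(r-1)/10\}$, and put $\kappa'=3000/(\gamma\theta^2)$. By Fact 2.1, we may assume that $\eta^2/a\ge400\kappa'\epsilon/(\gamma\theta)$, and it suffices to prove a bound of $\Omega_r(\eta^2/a)$. Take
$$R=\lceil\kappa'a/\eta\rceil\le2\kappa'a/\eta,\qquad N'=\lfloor N/(3a)\rfloor-N .$$
Our assumption gives $\alpha R\le\gamma\theta/200$, and so $J\le\gamma s/100$.

For large $s$ we have $N\ge R^2\theta s/2\ge3s$. The anchors and items contain between $sm$ and $2sm$ points. It follows that
$$2an\le Nm\le3an .$$
Therefore
$$\epsilon n\ge\frac{\epsilon R^2\theta sm}{6a}\ge\frac{500\,\alpha Rsm}{\gamma\theta}>\frac{200mJ}\gamma ,$$
and the instance is stable by Lemma 6.2. Its target is $r$-balanced.

Let $S_0$ be the set of points in clouds. The partition $\mathcal T_i$ has one part for each $v$, formed from cell $v$ of all clouds in $Z(i)$, and it leaves the other clouds whole. For $i'\ne i$, each cloud of $Z(i)$ is a part of $\mathcal T_{i'}$ and is cut into cells by $\mathcal T_i$. Making the two partitions coincide leaves at most $m/s$ points of that cloud. Hence
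$$\Delta(Y)\ge\frac{|Y|-Nm/s}{2M}.$$
An algorithm with coverage $1-a$ has $\mathbb E|Y|\ge Nm-an\ge Nm/2$. For large $s$ this gives
$$\mathbb E\Delta(Y)\ge\frac{Nm}{8M}\ge\frac{an}{4R^2}\ge\frac{\eta^2n}{16\kappa'^2a}\ge1 .$$
By Lemma 3.2, error rate $\eta^2/(64\kappa'^2a)$ would imply $\mathrm{NP}=\mathrm{RP}$. □

## 7. CONCLUSIONS AND OPEN QUESTIONS

### 7.1 Discussion

Approximation stability lets an efficient algorithm bound the number of its mistakes, but in general it does not let the algorithm locate them. In the instances of Sections 4 and 6 the target is itself optimal, so the difficulty does not come from a mismatch between the objective and the target.

The results also identify which mistakes are hard to avoid. For $k$-median, one can efficiently cover most of the data with groups that hardly mix clusters. What one cannot do is tell whether two such groups belong together, once a cluster is allowed to be large enough to hold both. For $k$-means there is a second obstacle: a tight and isolated group may have to be taken apart.

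### 7.2 Open questions

Our constructions use general metrics, and we do not know whether abstention is equally weak for $k$-means in Euclidean space. We have not treated the min-sum objective, where the cost of joining a cluster depends on its size. Size ratio exactly 2 remains open, as does the exact rate for coverage below $\eta$ when $\epsilon>\alpha^2$.

## A. ADDITIONAL PROOFS

PROOF OF FACT 2.1. Take $k=2$ and two blocks of $m$ coincident points at distance 1. The partition $\mathcal T_0$ into blocks is the only clustering of cost 0. Form $\mathcal T$ by exchanging uniformly random sets of $j=\lfloor\epsilon m/2\rfloor$ points between the two parts. The instance is stable with respect to both $\mathcal T_0$ and $\mathcal T$, and both are 1-balanced.

Let $Y$ be the labeled set, which is independent of $\mathcal T$. If $Y$ is nonempty and $u$ of its points were exchanged, then
$$\mathrm{err}_Y(\mathcal T,\mathcal T_0)=\min(u,|Y|-u)\ge u(|Y|-u)/|Y| .$$
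For distinct points $x,y$ and large $m$, the probability that $x$ is exchanged and $y$ is not is at least $(j/m)(1-j/m)\ge\epsilon/8$. So the expectation of the display, given $Y$, is at least $(\epsilon/8)(|Y|-1)$. By the triangle inequality, some valid target has expected error at least $(\epsilon/16)(\mathbb E|Y|-1)$. For large $m$ this exceeds $(\epsilon/20)\,\mathbb E|Y|$. □

PROOF OF LEMMA 3.1. By Valiant and Vazirani [1986], $\mathrm{NP}=\mathrm{RP}$ if an efficient algorithm finds, with probability at least $1/2$, the satisfying assignment of any formula $\varphi$ that has exactly one. Choose a large $s\ge|\varphi|$, polynomial in $|\varphi|$, such that every restriction of $\varphi$ can be converted to an $s$-formula as in Section 3.1.

We maintain a list of fewer than $M$ distinct assignments to a prefix of the variables, starting from the empty assignment. In each round, extend every entry by one variable in both ways. While the list has at least $M$ entries, take $M$ of them, convert the corresponding restrictions of $\varphi$, run the procedure, and discard the entry it names. If the procedure names no entry within its time bound, discard an arbitrary one of the $M$.

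If the true prefix is among the $M$ entries, the family is admissible, and the prefix survives with probability at least $1-2^{-s}$. Otherwise it survives in any case. There are at most $sM$ calls. So for large $s$, the final list contains the satisfying assignment with probability at least $1/2$, and we check each entry. □

PROOF OF LEMMA 5.4. Start with a $\beta$-approximation $L_0$. We generate further candidates with at most $k$ centers and return the cheapest of all. Assume that every set of $k-1$ centers costs more than $(1+\alpha)\mathrm{OPT}$.

Let $\zeta=\alpha/120$, and let $W_i$ be the cost of $C_i$. Call $C_i$ *cheap* if $W_i\le\zeta^2\alpha\,\mathrm{OPT}/4$. Removing $c_i$ raises the cost by at most $W_i+2|C_i|d_i^p$, and this must exceed $\alpha\,\mathrm{OPT}$. So a cheap cluster satisfies
$$|C_i|d_i^p\ge\alpha\,\mathrm{OPT}/4\qquad\text{and}\qquad W_i\le|C_i|(\zeta d_i)^p .$$
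In particular, at least half of its points lie within $2\zeta d_i\le d_i/20$ of $c_i$.

Call a cheap cluster *hit* if $L_0$ has a center within $d_i/10$ of $c_i$, and fix one such center $f_i$. These centers are distinct. On a cheap cluster that is not hit, $L_0$ pays at least $(|C_i|/2)(d_i/20)^p=\Omega(\alpha\,\mathrm{OPT})$. Hence all but $u=O(1/\alpha^3)$ clusters are cheap and hit. By enumeration, guess the optimal centers of the other clusters, and set $f_j=c_j$ for them. Also guess, and discard, the at most $u$ centers of $L_0$ that were not chosen for hit clusters.

Every $f_j$ is now within $d_j/10$ of $c_j$. So for a hit cluster, the distance $\rho_i$ from $f_i$ to the nearest other $f_j$ lies in $[0.8d_i,1.2d_i]$. Let $H_i$ be the set of data points within $\rho_i/4$ of $f_i$. It contains all data points within $d_i/10$ of $c_i$, and it lies within $0.4d_i$ of $c_i$. Thus $H_i\subseteq C_i$ and $|H_i|\ge|C_i|/2$.

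Replace $f_i$ by the best center $g_i\in X$ for $H_i$. The points of $H_i$ pay no more in total at $g_i$ than at $c_i$. By the triangle inequality, this gives $|H_i|\,d(g_i,c_i)^p\le2^pW_i$, and so $d(g_i,c_i)\le4\zeta d_i$. Each $x\in C_i\setminus H_i$ has $w(x)>d_i/10$, and hence $d(x,g_i)\le(1+40\zeta)w(x)$. For the correct guess, the total cost is therefore at most $(1+\alpha/3)^2\,\mathrm{OPT}\le(1+\alpha)\mathrm{OPT}$. □
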